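# A Universal Uniform Approximation Theorem at Minimal Width, with No Encoding of the Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a **fixed** neural network with rational weights whose iterates approximate, in the sup-norm, every continuous map $[0,1]^d\to[0,1]^m$. Bournez, Cohen and Wurm obtained such a network by adding a name of the function and a precision to the input. For $d=1$, their ReLU network has three state variables and width 12. We strengthen their theorem in two ways at once:

- **No encoding.** The input is $x$ alone. Only the number $T$ of iterations depends on the function and the precision.
- **Minimal width.** With leaky ReLU, for all $m\le d$, the width is exactly the least width at which arbitrary deep networks are dense. This is $d+1$ for real-valued functions. With ReLU, one more neuron suffices.

For $d=m=1$, this gives two state variables, with width 2 for leaky ReLU and width 3 for ReLU. We also prove that $\log T$ measures the space-bounded Kolmogorov complexity of the function, and that its order is optimal on Lipschitz functions. If a name is supplied after all, the same network computes every dyadic piecewise affine function of one variable exactly, in polynomially many iterations.

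**Keywords and phrases** Models of computation, Formal neural networks, Minimal width, Reversible computation

## 1 Introduction

The classical approximation theorem [9] provides a new network for each function and each precision. Bournez, Cohen and Wurm [5] showed that one network is enough, provided it is iterated and receives a name of the function and the precision along with $x$. Their network has width 12, and they ask how small the width can be. We answer exactly for leaky ReLU, and to within one neuron for ReLU. We also remove both auxiliary inputs.

**What is known about narrow networks.** Let $\mathcal C_{d,m}$ be the set of continuous maps $[0,1]^d\to[0,1]^m$. Let $w(d,m)$ be the least width at which networks of arbitrary depth, for some continuous non-decreasing activation, uniformly approximate all of $\mathcal C_{d,m}$. It is known that
$$d+1\le w(d,m)\le d+m$$
[10, 13]. Hwang [12] characterised $w(d,m)$ through diffeomorphisms, showed that leaky ReLU attains it, and proved $w(2,2)=4$. In these results, every weight of every layer may depend on the target.

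**What is known about iterated networks.** Zhang, Lu and Zhao [20] repeat a block of fixed size whose weights depend on the target. Cai [7] composes maps from a fixed finite set, in an order that depends on the target. Abadie, Hutter and Bölcskei [1] associate with each continuous function of one variable a recurrent ReLU network that converges to it.

The best general width bound we know in this line is due to Huang, Pang and Ye [11]. They obtain convergence with one recurrent ReLU layer of width $\min(d+m+41,\,3d+3m+1)$, hence 7 for $d=m=1$. The target is stored in real parameters. They also show that, for $d=1$, their model needs more width than untied networks. The sequel [6] to [5] concerns verification and leaves the bound 12 unchanged.

**What is known about universal maps.** Smooth dynamics provides diffeomorphisms whose renormalised iterates approximate all orientation-preserving diffeomorphisms of a ball [19]. They come from genericity arguments, and the renormalisation depends on the target.

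**Our results.** In each of these constructions, the target is described somewhere: in the weights, the input, the order of composition or the coordinates. We show that the number of iterations can carry the whole description, and that with leaky ReLU this costs no width.

## 2 Our contributions

We write $\|\cdot\|$ for the maximum norm, $\pi_m$ for the projection on the first $m$ coordinates, and $F^{[T]}$ for the $T$-th iterate of $F$. The vector $(x,0)$ is $x$ padded with zeros. We fix a rational $\alpha\in(0,1)$ and put $\mathrm{LReLU}(t)=\max(t,\alpha t)$. Implicit constants may depend on the dimension $N$, but not on the target or the precision.

**The starting point.**

▶ **Theorem 1** ([5, Theorem 2], for $d=1$). *There is a ReLU-net $\mathbf{NN}:[0,1]^3\to[0,1]^3$ of width at most 12 with the following property. For every rational piecewise affine $f\in\mathcal C_{1,1}$, every name $\langle f\rangle$ and every $\epsilon=2^{-p}$, some $T$ satisfies $|\pi_1\mathbf{NN}^{[T]}(x,\langle f\rangle,\epsilon)-f(x)|\le\epsilon$ for all $x\in[0,1]$.*

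Continuous functions are treated in [5, Theorem 3] by means of infinite names. These results are announced for every $d$, with $d+2$ state variables. However, the proof is written for $d=1$. The width bound cannot hold for $d>12$, since a first layer with fewer than $d$ neurons is constant along some input direction. We therefore compare numerical values at $d=1$.

**Our theorems.** Write $z_i\mathrel{+}=\varphi$ for the map of $\mathbb R^N$ that adds $\varphi$ to the $i$-th coordinate. A *simple shear* is a map
$$z_i\mathrel{+}=a\qquad\text{or}\qquad z_i\mathrel{+}=a\,\mathrm{ReLU}(\pm z_k)\quad(k\ne i).$$
A shear of the second kind is *homogeneous*, and *reads* $z_k$. A *shear network* is a finite sequence of simple shears, identified with their composition from first to last. It is *rational* or *dyadic* if its coefficients are. We put $Q=[0,1]^{N-1}\times\{0\}$.

▶ **Theorem 2** (Main theorem 1: Approximation with no encoding). *For every $N\ge2$, there are a rational shear network $\mathbf U:\mathbb R^N\to\mathbb R^N$ and a bounded box $\Omega$ such that:*

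1. *The orbits of the points of $Q$ stay in $\Omega$. On $\Omega$, the map $\mathbf U$ is computed by an LReLU-net of width $N$ and by a ReLU-net of width $N+1$, both with rational weights.*
2. *Let $d,m<N$, and let $f\in\mathcal C_{d,m}$ be a uniform limit of networks of width $N$ with a continuous non-decreasing activation. For every $\epsilon>0$, there is $T\in\mathbb N$ such that*
$$\|\pi_m\mathbf U^{[T]}(x,0)-f(x)\|\le\epsilon\quad\text{for all }x\in[0,1]^d.\tag{1}$$

Thus the iterates of one network of width $N$ approximate every such map that arbitrary networks of width $N$ approximate. Taking $N=d+m$ always covers the whole of $\mathcal C_{d,m}$.

▶ **Corollary 3** (Minimal width). *Let $m\le d$. The least width of a fixed LReLU-net whose iterates approximate all of $\mathcal C_{d,m}$ is exactly $w(d,m)$, whether or not names are allowed. For ReLU, it is $w(d,m)$ or $w(d,m)+1$. For $m=1$ and without names, the least number of state variables is exactly $d+1$, even among all continuous maps.*

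A name serves only to save time.

▶ **Theorem 4** (Main theorem 2: Exact computation from a name). *The same $\mathbf U$ has the following property. Let $g$ be a dyadic shear network written with $s$ bits, with $\|g\|\le2$ on $Q$. In polynomial time, one can compute a dyadic number $\langle g\rangle$ and an integer $T$, polynomially bounded in $s$, such that*
$$\pi_{N-1}\mathbf U^{[T]}(x,\langle g\rangle)=\pi_{N-1}\,g(x,0)\quad\text{for all }x\in[0,1]^{N-1}.$$
*These orbits stay in $\Omega$ up to time $T$.*

*In particular, for $N=2$, every $f(x)=a_0+\sum_j a_j\mathrm{ReLU}(x-b_j)$ in $\mathcal C_{1,1}$ with dyadic coefficients is computed exactly, in polynomially many iterations. With rational coefficients, error $\epsilon$ is reached in a number of iterations polynomial in the size of $f$ and in $\log(1/\epsilon)$.*

In [5], equality is obtained only at dyadic points of a prescribed precision.

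**Interpretation of $T$.** Fix a universal Turing machine with read-only program and input tapes, which simulates each machine with a constant-factor overhead in space. A *table of order $s$* is a map
$$v:\ G_s=2^{-s}\mathbb Z^d\cap[0,1]^d\ \longrightarrow\ 2^{-s}\mathbb Z^m\cap[0,1]^m.$$
Let $\mathrm{KS}(f,\epsilon)$ be the least $s\ge1$ such that some program of length at most $s$ evaluates, in space $s$, a table $v$ of order $s$ satisfying $\|v(a)-f(x)\|\le\epsilon$ whenever $\|a-x\|\le2^{1-s}$. This adapts the space-bounded Kolmogorov complexity of [2] to real functions. Let $T(f,\epsilon)$ be the least $T$ satisfying (1).

▶ **Theorem 5** (Main theorem 3: Complexity). *For the same $\mathbf U$, if $d+m\le N$, $f\in\mathcal C_{d,m}$ and $0<\epsilon\le\frac12$, then*
$$\log(T(f,\epsilon)+2)=O(\mathrm{KS}(f,\epsilon)),\qquad \mathrm{KS}(f,2\epsilon)=O\big(\log(T(f,\epsilon)+2)+\log\tfrac1\epsilon\big).$$
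*As $\epsilon\to0$, the largest value of $T(f,\epsilon)$ over 1-Lipschitz $f$ is $2^{\Theta(\epsilon^{-d})}$. This lower bound holds for any sequence of functions in place of the iterates of $\mathbf U$.*

For example, if $f$ is Lipschitz and can be evaluated to $p$ digits in space $O(p)$, then $T(f,\epsilon)$ is polynomial in $1/\epsilon$, although $\mathbf U$ is told nothing about $f$.

**Main technical contribution.** The *moves* are the finitely many simple shears
$$z_1\mathrel{+}=\pm1,\qquad z_i\mathrel{+}=\pm\tfrac12\mathrm{ReLU}(\pm z_k)\quad(i\ne k,\ 1\in\{i,k\}),$$
with independent signs. A word of moves is *$r$-tame* if each of its prefixes maps $Q$ into $[-r,r]^N$.

▶ **Proposition 6** (A controller that occupies no coordinate). *Let $r\ge1$. Let $(W_u)_{u\in\{0,1\}^*}$ be $r$-tame words such that a Turing machine prints $W_u$ from $u$ in work space $O(|u|+1)$. There are a rational shear network $\mathbf U$, a bounded box $\Omega$ and a power of two $B$ such that:*

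1. *The orbits of $Q$ stay in $\Omega$. For every $u$, some $T\le2^{O(|u|+1)}$ satisfies $\pi_{N-1}\mathbf U^{[T]}=\pi_{N-1}W_u$ on $Q$.*
2. *From a non-empty $r$-tame word $P$, one can compute in polynomial time a dyadic $c$ and a polynomially bounded $T$ with $\pi_{N-1}\mathbf U^{[T]}(x,c)=\pi_{N-1}P(x,0)$ on $[0,1]^{N-1}$. These orbits stay in $\Omega$ up to time $T$.*
3. *For every $T$, put $t=\log(T+2)$. On $Q$, we have $\pi_{N-1}\mathbf U^{[T]}=\mathrm{diag}(B^{-H},1,\dots,1)\,\pi_{N-1}W'$, where $W'$ is a prefix of some $W_u$, $|u|=O(t)$ and $0\le H=O(t)$. One can compute $u$, $H$ and $|W'|$ from $T$ in space $O(t)$.*

The idea of a discrete controller that drives real registers appears in [1, 11], where the controller has coordinates of its own. At minimal width no coordinate is spare, so we superpose the two. The leading digits of $z_1$ and $z_N$ hold the two halves of a tape, and the data is a small displacement.

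A ReLU cannot act on this displacement while it lies under a written half-tape. We therefore operate when the head is at an end of the written word, where one half is blank. Sliding the word along the tape brings the two displacements to a common scale. The controller must also be reversible, because shear networks are injective.

**Discussion.** Our repeated block is deep, and its iterates do not converge, so we do not subsume the single-layer convergence theorems of [1, 11]. The state stays in a fixed box, which we do not normalise to the unit cube. Theorem 4 concerns explicit descriptions: we do not recover, at minimal width, the polynomial bound stated in [5] for names that are arbitrary circuits.

## 3 Basic definitions and statements

▶ **Definition 7.** *A $\sigma$-net is a map $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_0$, where the $A_i$ are affine and $\sigma$ acts on each coordinate. Its width is the size of its largest hidden layer.*

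Iteration preserves width, since consecutive affine maps merge.

Rational shear networks form a group. Since $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$, and since translations shift breakpoints, this group contains $z_i\mathrel{+}=\varphi(z_k)$ for every $k\neq i$ and every continuous rational piecewise affine $\varphi$. It therefore contains $\mathrm{SL}_N(\mathbb Q)$, which is generated by linear shears.

▶ **Lemma 8** (From shears to narrow nets). *Let $\sigma$ be a continuous, non-affine, rational piecewise affine function. On a bounded set, every rational shear network of $\mathbb R^N$ is computed by a rational $\sigma$-net of width $N+1$. Width $N$ suffices if $\sigma$ has a breakpoint with two positive slopes.*

**Proof.** Choose a breakpoint, with right slope $a$ and left slope $b\ne a$. Let $\tau(t)=bt+(a-b)\mathrm{ReLU}(t)$. All values involved are bounded. After affine rescaling of its argument and its value, a neuron can therefore compute either $\tau$ or the identity, the latter on a piece of non-zero slope. One spare neuron then gives any simple shear.

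If $a,b>0$, then $\tau^{-1}(t)=-\tau(-t)/(ab)$ is also computed by a neuron. The four operations
$$z_i\mathrel{+}=-\gamma b z_k,\qquad z_k\leftarrow\tau(z_k),\qquad z_i\mathrel{+}=\gamma z_k,\qquad z_k\leftarrow\tau^{-1}(z_k)$$
add $\gamma(a-b)\mathrm{ReLU}(z_k)$ to $z_i$ and use no spare neuron. Together with affine maps, they give all simple shears. ◀

The lower bounds come from the maximum principle used in [10, 13]. We include the short argument.

▶ **Proposition 9.** *We have $w(d,m)\ge d+1$. Moreover, let $N\le d$, let $F:\mathbb R^N\to\mathbb R^N$ be continuous, and let $\iota:\mathbb R^d\to\mathbb R^N$ and $o:\mathbb R^N\to\mathbb R$ be affine. Then the maps $o\circ F^{[T]}\circ\iota$ do not approximate all of $\mathcal C_{d,1}$.*

**Proof.** Let $G:[0,1]^d\to\mathbb R^N$ be continuous and injective. By invariance of domain, $N=d$ and $G$ is open on the interior. So $o\circ G$ attains its maximum on the boundary. It is thus at distance at least $\frac12$ from any $f_0$ that equals 0 on the boundary and 1 at the centre.

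A scalar net of width $d$ with continuous non-decreasing activation is a uniform limit of such maps: make the activation strictly increasing and the hidden matrices invertible. This proves the first claim.

For the second claim, if every $F^{[T]}\circ\iota$ is injective on the cube, then $f_0$ is not approximated. Otherwise, two points $x\ne x'$ are identified from some time on. The finitely many earlier iterates cannot approximate all $f$ with $f(x)\ne f(x')$. ◀

## 4 Programming with shear networks

We first show that preserving volume loses nothing on $Q$. The first step below follows [12]. The last is the standard splitting of divergence-free fields into shears, as in [3, 19].

▶ **Lemma 10.** *Let $f$ be as in Theorem 2(2), and let $\epsilon>0$. Some dyadic shear network $g$ satisfies $\|g(z)-(f(\pi_dz),0)\|\le\epsilon$ on $Q$.*

**Proof.** *Step 1: a diffeomorphism.* Take a net of width $N$ within $\epsilon/4$ of $f$. Pad its affine maps with zeros so that they all map $\mathbb R^N$ to $\mathbb R^N$. Approximate its matrices by invertible ones. On a large interval, approximate its activation by a smooth function whose derivative lies everywhere between two positive constants. This gives a smooth diffeomorphism $\Phi$ of $\mathbb R^N$, within $\epsilon/2$ of $(f\circ\pi_d,0)$ on $Q$. Its Jacobian $J=\det D\Phi$ has constant sign and is bounded away from zero.

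*Step 2: Jacobian one.* The map
$$\Gamma(z',z_N)=\Big(z',\int_0^{z_N}J(z',t)\,dt\Big)$$
is a diffeomorphism of $\mathbb R^N$ with Jacobian $J$, and it fixes $Q$ pointwise. Hence $\Psi=\Phi\circ\Gamma^{-1}$ has Jacobian 1 and equals $\Phi$ on $Q$.

*Step 3: shears.* Let $\mathcal S$ be the closure of the dyadic shear networks under locally uniform convergence. It remains to prove that $\Psi\in\mathcal S$.

The set $\mathcal S$ is closed under composition. It contains $z_i\mathrel{+}=\varphi(z_k)$ for $k\ne i$ and continuous $\varphi$, hence all translations and $\mathrm{SL}_N(\mathbb R)$. By linear conjugation, it contains every map
$$z\mapsto z+\varphi(\langle\omega,z\rangle)\,v\qquad\text{with }\langle\omega,v\rangle=0.\tag{2}$$
We may thus assume $\Psi(0)=0$ and $D\Psi(0)=I$. Then $\Psi_t(z)=\Psi(tz)/t$, with $\Psi_0=\mathrm{id}$, is a smooth path of diffeomorphisms of Jacobian 1. It is the flow of a smooth divergence-free field $X_t$. Fix a compact set, and a ball containing the 1-neighbourhood of its trajectories.

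For fixed $t$, the Poincaré lemma gives $(X_t)_i=\sum_j\partial_jA_{ij}$, with $A$ smooth and antisymmetric. On the ball, approximate $A$ in $C^1$ by an antisymmetric trigonometric polynomial. A term $A_0\sin(\langle\omega,z\rangle+\theta)$ contributes the field $\cos(\langle\omega,z\rangle+\theta)A_0\omega$, and $\langle\omega,A_0\omega\rangle=0$.

Do this at finitely many times and interpolate linearly. Then $X_t$ is approximated, uniformly in $t$ and on the ball, by a finite sum $Y_t=\sum_jc_j(t)Y^j$ of such fields, with $c_j$ Lipschitz. By Gronwall's lemma, the flow of $Y$ approximates that of $X$ on the compact set.

Finally, the maps $z\mapsto z+\delta c_j(t)Y^j(z)$ have the form (2). Their composition over $j$ is $z+\delta Y_t(z)+O(\delta^2)$. This Euler scheme converges to the flow of $Y$ as $\delta\to0$. Hence $\Psi\in\mathcal S$. ◀

When $d+m\le N$, there is an explicit construction. It uses trapezoids, as do the one-neuron residual networks of [16].

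Say that a shear network has *precision* $p\ge1$ if its coefficients lie in $2^{-p}\mathbb Z\cap[-2^p,2^p]$ and all its prefixes map $Q$ into $[-2^p,2^p]^N$.

▶ **Lemma 11** (From a table to a shear network). *Let $d+m\le N$, and let $v$ be a table of order $s$. There is a shear network $g_v$ of length $O(2^{sd})$ and precision $s+O(1)$, with $\|g_v\|\le2$ on $Q$, such that $\pi_mg_v(x,0)$ is a convex combination of the values $v(a)$ with $\|a-x\|\le2^{1-s}$.*

*Given access to $v$, it can be printed in space $O(s)$. Each of its prefixes is $2^{O(s)}$-Lipschitz and adds $O(s)$ binary digits to a dyadic input.*

**Proof.** Put $h=2^{-s}$ and $\chi(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-h)$. For $a\in h\mathbb Z^d$, define
$$b_0^a=h,\qquad b_j^a=\chi(x_j-a_j)-\chi(x_j-a_j-b_{j-1}^a)\quad(1\le j\le d).$$
So $b_j^a$ is the length of $[x_j-b_{j-1}^a,x_j]\cap[a_j,a_j+h]$. It follows that $0\le b_j^a\le b_{j-1}^a$, that $b_j^a=0$ unless $0<x_j-a_j<2h$, and that summing $b_j^a$ over $a_j$ gives $b_{j-1}^a$. The functions $b_d^a/h$ with $a\in[-h,1]^d$ therefore form a partition of unity on $[0,1]^d$.

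For $i>j$, one can add $\gamma b_j^a(z_1,\dots,z_j)$ to $z_i$ with $O(1)$ simple shears. This is a translation if $j=0$. Inductively, use
$$z_i\mathrel{+}=\gamma\chi(z_j-a_j),\quad z_j\mathrel{+}=-b_{j-1}^a,\quad z_i\mathrel{+}=-\gamma\chi(z_j-a_j),\quad z_j\mathrel{+}=b_{j-1}^a.$$

Let $a^+$ be the coordinatewise positive part of $a$. For each $a\in h\mathbb Z^d\cap[-h,1]^d$ and each $i\le m$, add $v_i(a^+)\,b_d^a/h$ to $z_{d+i}$. Then bring $z_{d+1},\dots,z_{d+m}$ to the front by a signed permutation in $\mathrm{SL}_N(\mathbb Z)$, changing at most the sign of the last coordinate. This last map is a fixed product of integer linear shears.

The result is $g_v$. On $Q$, each $z_{d+i}$ increases in total by at most 1. Every prefix adds a partial sum of the above terms and then applies $O(1)$ simple shears, with coefficients in $h\mathbb Z$ of size $O(2^s)$. Only the coordinates $z_{d+i}$ receive large coefficients, so intermediate values are $O(2^s)$. All the stated bounds follow. ◀

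We now pass to the finite set of moves. Call a map *$p$-short* if it is a composition of $O(1)$ simple shears and diagonal linear maps, whose coefficients are dyadic with $O(p)$ digits.

▶ **Lemma 12** (From a shear network to a tame word). *There is an integer $r=r(N)$ with the following property. If $g$ has precision $p$ and $\|g\|\le2$ on $Q$, then some $r$-tame word $W$ satisfies $\pi_{N-1}W=\pi_{N-1}g$ on $Q$.*

*The word $W$ consists of an opening block, one block for each shear of $g$, and a closing block. Each block has length $O(p^2)$, and can be printed from $p$ and its shear in space $O(p)$ and polynomial time. On $Q$, every prefix of $W$ equals a prefix of $g$ followed by a $p$-short map.*

**Proof.** *Fixed words.* The sequence $z_i\mathrel{+}=az_k$, $z_k\mathrel{+}=-z_i/a$, $z_i\mathrel{+}=az_k$ maps $(z_i,z_k)$ to $(az_k,-z_i/a)$. For $a=\pm1$, it is a quarter turn. Conjugating moves by quarter turns gives the homogeneous shears with coefficients $\pm\frac12$ for all pairs $i\ne k$.

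Taking $a=-1$ and then $a=2$ gives a fixed word of homogeneous moves for the map $D_{ik}$ that doubles $z_i$ and halves $z_k$. Let the integer $c_0$ bound the Lipschitz constants of all prefixes of the words for the maps $D_{ik}^{\pm1}$. Put $r=2c_0$.

*Homogeneous shears.* Conjugation by $D_{ik}^j$ multiplies the coefficient of $z_i\mathrel{+}=a\,\mathrm{ReLU}(\pm z_k)$ by $4^j$. Starting from the coefficients $\pm\frac12$ and $\pm1$, we reach all signed powers of two. Treating binary digits in turn, we obtain every coefficient in $2^{-2p}\mathbb Z\cap[-2^p,2^p]$ with $O(p^2)$ homogeneous moves.

A prefix of this word consists of one shear, whose coefficient is a partial sum, at most two powers of $D_{ik}$, and $O(1)$ moves. So it is $p$-short. Choose an integer $c_1$ such that all these prefixes, and those of the quarter turns, are $2^{c_1p}$-Lipschitz.

*Scaling.* Put $K=(c_1+2)p$. We simulate $g$ by holding $2^{-K}z$ in place of $z$. The opening block applies $D_{iN}^{-K}$ for each $i<N$, which sends $z\in Q$ to $2^{-K}z$. The closing block applies $D_{iN}^{K}$ for each $i<N$, which restores the scale of the first $N-1$ coordinates.

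In both blocks the norm is at most 2 between the fixed words, hence at most $r$ throughout. Homogeneous shears and quarter turns commute with scaling. If $\|z\|\le2^{p+1}$, their words keep the held vector at norm at most 1.

*Translations.* Let $\Theta$ be $z_1\mathrel{+}=2^p$. To simulate $\Theta^{\pm1}$, apply $D_{1N}^{K-p}$, then the move $z_1\mathrel{+}=\pm1$, then $D_{1N}^{p-K}$. If $\|z\|\le2^{p+1}$ before and after, the norm is again at most 2 between the fixed words. All prefixes are $p$-short.

For $i\ne1$, the translation $z_i\mathrel{+}=a$ equals the sequence
$$z_i\mathrel{+}=-a2^{-p}z_1,\qquad\Theta,\qquad z_i\mathrel{+}=a2^{-p}z_1,\qquad\Theta^{-1}.$$
Starting from $\|z\|\le2^p$, this sequence keeps $\|z\|\le2^{p+1}$. For $i=1$, conjugate by a quarter turn. Every simple shear of $g$ now has a block with the required properties. ◀

## 5 From reversible machines to shear networks

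### 5.1 Definition by cases

▶ **Lemma 13** (Gluing). *Let $K_1,\dots,K_s\subset\mathbb R^N$ be compact, let $g_1,\dots,g_s$ be rational shear networks, and let $\lambda(z)=z_N+\kappa z_1$ with $\kappa\in\mathbb Q$. Suppose that the sets $\lambda(K_i)$ are pairwise disjoint, and so are the sets $\lambda(g_i(K_i))$. Then one rational shear network agrees with $g_i$ on $K_i$ for every $i$.*

**Proof.** Conjugating by $z_N\mathrel{+}=\kappa z_1$, we may assume $\lambda(z)=z_N$. Let the integer $b$ bound the image of each $K_i$ under each prefix of $g_i$. Take an integer $A>2b+1$.

Choose a continuous rational piecewise affine $\varphi$ equal to $iA$ on $\lambda(K_i)$, and add $\varphi(z_N)$ to each of $z_1,\dots,z_{N-1}$. The sets now have disjoint projections on the first axis. So we can add to $z_N$ a function of $z_1$ equal to $iA$ on the $i$-th set. This gives a shear network $E$ that translates $K_i$ by $iA(1,\dots,1)$. Build $E'$ in the same way for the sets $g_i(K_i)$.

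After $E$, treat $i=1,\dots,s$ in turn. Write each simple shear of $g_i$ as $z_j\mathrel{+}=\psi(z_k)$ with $k\ne j$, where $\psi$ may be constant. Apply instead $z_j\mathrel{+}=\tilde\psi(z_k-iA)$, where $\tilde\psi$ is continuous rational piecewise affine, equals $\psi$ on $[-b,b]$, and vanishes outside $[-b-1,b+1]$. This acts as intended on the $i$-th translated set and fixes the others. Finish with $E'^{-1}$. ◀

### 5.2 Simulating a machine while carrying data

Take the alphabet $\{0,\dots,\kappa-1\}$, where $\square=0$ is the blank. A *configuration* is a triple $C=(q,L,R)$. Here $q\in\mathbb N$ is a state, $R$ is the tape read rightwards from the scanned cell, and $L$ is the rest of the tape read leftwards. Both words are eventually blank. We allow two kinds of rules.

- A *rewriting rule* takes $(q,\beta L,\beta'R)$ to $(\bar q,\bar\beta L,\bar\beta'R)$, for fixed states and words with $|\beta|=|\beta'|=2$ and $|\bar\beta|+|\bar\beta'|=4$. It displaces the head by $\delta=|\bar\beta|-2$.
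- A *data rule* changes only the state, from $q$ to $\bar q$, and carries a move $\gamma$. If $\gamma$ reads $z_1$, the rule may be used only when $L$ is entirely blank. If $\gamma$ reads $z_N$, it may be used only when $R$ is entirely blank.

The *$k$-window* of $C$ consists of $q$ and the first $k$ letters of $L$ and $R$. A family of runs using finitely many rules is *locally reversible* if, for some $k$, the rule used in a step is determined by the $k$-window before the step, and also by the $k$-window after it.

Let $B\ge2\kappa^2$ be a power of two. Put $\Delta=\mathrm{diag}(B^{-1},1,\dots,1,B)$ and
$$\nu(C)=\Big(\sum_{i\ge1}L_iB^{-i},\ 0,\dots,0,\ q+\sum_{i\ge1}R_iB^{-i}\Big).$$
Encodings of this kind are classical [14, 17, 18], as is the link between reversible machines and area-preserving maps [8, 17]. We need in addition an exact realisation by shears, with control of the nearby points.

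▶ **Lemma 14.** *Given a locally reversible family of runs and $r\ge1$, there are a positive integer $\Lambda$ and a rational shear network $\mathbf U_0$ such that, for every step $C\to\bar C$ of these runs and every $\|\eta\|\le r$,*
$$\mathbf U_0(\Lambda\nu(C)+\eta)=\Lambda\nu(\bar C)+\gamma(\eta).\tag{3}$$
*Here $\gamma=\Delta^\delta$ for a rewriting rule, and $\gamma$ is the carried move for a data rule.*

**Proof.** Fix $\Lambda$. For each rule $\rho$, some rational shear network $g_\rho$ satisfies (3) on the steps that use $\rho$. For a rewriting rule, it is an affine map with linear part $\Delta^\delta\in\mathrm{SL}_N(\mathbb Q)$. For a data rule, the coordinate of $\Lambda\nu(C)$ read by $\gamma$, if any, is a known constant: $\Lambda q$ for $z_N$, and 0 otherwise. Apply $\gamma$ with its breakpoint shifted by this constant, then add $\Lambda(\bar q-q)$ to $z_N$.

With $\lambda(z)=z_N+\kappa z_1$, we have
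$$\lambda(\nu(C))=q+\sum_{i\ge1}(R_i+\kappa L_i)B^{-i}.$$
The $i$-th digit determines $(L_i,R_i)$ and is at most $B/2-1$. So configurations with different $k$-windows give values at least $B^{-k}/2$ apart.

Let $K_\rho$ be the closure of the set of points $\Lambda\nu(C)+\eta$, where $\rho$ is used at $C$ and $\|\eta\|\le r$. This set is compact. The vectors $\eta$ and $\gamma(\eta)$ are bounded independently of $\Lambda$. By local reversibility, for large $\Lambda$ the sets $\lambda(K_\rho)$ are pairwise disjoint, and so are the sets $\lambda(g_\rho(K_\rho))$. Apply Lemma 13. ◀

## 6 Main technical statement: Proof of Proposition 6

**Step 1: the instruction lists.** The tape holds a word $\vdash yP\dashv$, surrounded by blanks. The *counter* $y$ has $\ell\ge1$ non-blank digits $\mathtt0,\mathtt1$, least significant first. The word of moves $P$ is empty in items 1 and 3. Let $n=\ell+|P|+2$ be the total length.

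The *instructions* are $\mathsf{idle}$, $\mathsf{right}$, $\mathsf{left}$, and $\mathsf{do}(\gamma)$ for each move $\gamma$. The *expansion* of a move $\gamma$ is
$$\mathsf{right}^n\ \mathsf{do}(\gamma)\ \mathsf{left}^n\ \text{ if }\gamma\text{ modifies }z_N,\qquad\mathsf{do}(\gamma)\ \text{ otherwise.}$$
We define a list $I(\ell,P)$ in two cases.

- If $P$ is non-empty, $\ell$ is the least integer with $2^\ell>(2n+1)|P|$. The list is the expansion of $P$.
- If $P$ is empty, the list consists of the expansions of $W_uW_u^{-1}$, for all $u$ with $c_2(|u|+1)\le\ell$, in lexicographic order. Here $W_u^{-1}$ undoes $W_u$ move by move, as in [4].

The space bound on printing gives $|W_u|\le2^{O(|u|+1)}$. So the second list is empty for $\ell<c_2$, and otherwise has length at most $(2\ell+5)\,2^{O(\ell/c_2)}$. Fix the constant $c_2$ so that this is at most $2^\ell$. In both cases, pad with $\mathsf{idle}$ to length $2^\ell$.

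Entry number $y$ of the list can be computed in space $O(\ell)$ with read-only access to $P$. Indeed, regenerate the list while counting, and obtain each letter of $W_u^{-1}$ by regenerating $W_u$.

**Step 2: an ordinary machine that finds the instruction.** With a large enough work alphabet, containing $\mathtt0$ and $\mathtt1$, this computation fits in the $\ell$ counter cells. One pebble, dropped on a letter of $P$, replaces the input head. We obtain a deterministic one-tape machine $M$ with the following properties.

- **(M1)** It has a start state, which no transition enters. This state holds the pebble and has a transition only on $\vdash$. For each instruction $I$, it has a state $\mathrm{halt}_I$, which no transition leaves.
- **(M2)** It first checks that the counter cells hold a binary word $y$, and gets stuck in a non-halting state if they do not. If they do, it eventually stops on $\vdash$ in state $\mathrm{halt}_I$, with the tape restored, where $I$ is entry $y$ of $I(\ell,P)$.
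- **(M3)** Each transition either replaces a work letter by a work letter, or leaves the scanned letter unchanged apart from dropping or lifting the pebble. The state records whether the pebble is held, and every transition conserves the number of pebbles. No transition reads a blank, goes left from $\vdash$, or goes right from $\dashv$.

For fixed $\ell$ and $P$, consider the graph whose vertices are the configurations of $M$ with $\ell$ arbitrary work letters, the word $P$, one pebble, and the head on a non-blank cell. Its edges are the steps of $M$. It has at most $2^{O(\ell)}n^2$ vertices. By (M3), every successor or predecessor of a vertex is a vertex. Whether a given transition can be applied forwards or backwards is therefore visible in a bounded window.

Let $C_y$ be the start configuration with binary counter $y$. All out-degrees are at most 1, and $C_y$ leads to a halting vertex. So its connected component is a tree, in which every vertex leads to this unique halting vertex. By (M1) and (M2), $C_y$ is the only vertex of this tree in the start state.

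**Step 3: the reversible controller.** We walk around this tree, following Lange, McKenzie and Tapp [15].

Take a cyclically ordered set of *ports*: two ports $\tau^+,\tau^-$ for each transition $\tau$ of $M$, and one more port $*$. Define two permutations of the pairs (vertex, port).

- *Turn* advances the port.
- *Flip* exchanges $(C,\tau^+)$ and $(\bar C,\tau^-)$ whenever $\tau$ takes $C$ to $\bar C$. It fixes all other pairs.

On a tree, their product is a single cycle. Indeed, without edges there is one cycle per vertex, and each edge contributes a transposition that joins two different cycles.

The controller stores a state of $M$, a port and a phase bit, and performs turns and flips alternately. A *round* starts at $(C_y,*)$, just before a turn. Every pair of the tree is then presented to the flip exactly once, the last being $(C_y,*)$. We replace two trivial flips by subroutines. At port $*$ in state $\mathrm{halt}_I$, the controller executes $I$. At port $*$ in the start state, it increments the counter.

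Each subroutine starts and ends on $\vdash$, and each of its sweeps has a private state.

- $\mathsf{idle}$ does nothing.
- $\mathsf{do}(\gamma)$, if $\gamma$ does not read $z_N$, is one data rule. At this point $L$ is blank.
- $\mathsf{do}(\gamma)$, if $\gamma$ reads $z_N$, walks right to the first blank. There $R$ is blank, and it uses the data rule. It then walks back to $\vdash$.
- $\mathsf{right}$ walks right to the first blank. While the left neighbour is non-blank, it exchanges the blank with this neighbour and follows the blank. It then steps right onto $\vdash$. The word has moved one cell to the right.
- $\mathsf{left}$ is $\mathsf{right}$ run backwards, with new states.
- The increment steps right, then keeps going right while replacing $\mathtt1$ by $\mathtt0$. On reading $\mathtt0$, it writes $\mathtt1$ and steps left. On reading $\dashv$, it replaces $\dashv\square$ by $\mathtt0\dashv$ without moving. Both cases enter the same return state, which walks left over the zeros to $\vdash$.

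Thus a round executes entry $y$ and increments $y$, in at most $2^{O(\ell)}n^2$ steps.

We consider the following runs. The first starts with $P$ empty and $y=\mathtt0$, and is infinite. In it, $\mathtt1^\ell$ is followed by $\mathtt0^{\ell+1}$, so the lists for $\ell=1,2,\dots$ are executed in turn. In addition, each non-empty $r$-tame $P$ has a run that starts with $y=\mathtt0^\ell$ and stops once the expansion of $P$ has been executed. Its counter never overflows.

These runs are locally reversible. Forwards, this is clear. Backwards, we must recognise the previous step from the current window.

- A turn is undone by moving the port back. A flip is a local involution. The states reached on leaving a subroutine are reached in no other way.
- A walk to the right has just been entered exactly when it scans $\vdash$. The walk back from the blank has just been entered exactly when it scans a blank.
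- The exchanging sweep has just been entered exactly when the right neighbour is blank. This settles $\mathsf{right}$ in both directions, and hence $\mathsf{left}$.
- The carry sweep has just been entered exactly when the left neighbour is $\vdash$.
- In the return state, the right neighbour is $\mathtt1$ just after an ordinary increment, $\dashv$ just after an overflow, and $\mathtt0$ after a return step.

In each case, the window gives the previous state, the displacement and the overwritten letters, and hence the rule. So Lemma 14 provides $\Lambda$ and $\mathbf U_0$.

**Step 4: following the data.** Number the cells so that $\vdash$ is initially in cell 0, and let $H$ be the position of the head. The marker $\vdash$ stays in cells $0,\dots,n$, and returns to cell 0 after each expansion. Hence $0\le H\le2n$.

Write the current point as $\Lambda\nu(C)+\eta$, and define $\xi$ by
$$\eta=\big(B^{-H}\xi_1,\ \xi_2,\dots,\xi_{N-1},\ B^{H-2n}\xi_N\big).\tag{4}$$
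Start with $\eta=\xi=z\in Q$. We claim that $\xi$ is always the image of $z$ under the moves executed so far.

If this holds at some time, then $\xi$ is the image of $z$ under a prefix of $P$ or of some $W_u$. So $\|\eta\|\le\|\xi\|\le r$, and (3) applies to the next step. There are three cases.

1. A rewriting rule multiplies $\eta$ by $\Delta^\delta$ and adds $\delta$ to $H$, so it leaves $\xi$ unchanged. The length $n$ changes only at the end of a list. There $\xi=z$, so $\xi_N=0$ and (4) is unaffected.
2. A move that does not involve $z_N$ is executed at $H=0$. It acts on $\xi$ as it does on $\eta$.
3. A move that involves $z_N$ is executed at $H=n$: either the head has crossed the word, or the word has moved by $n$ cells. Then $(\eta_1,\eta_N)=B^{-n}(\xi_1,\xi_N)$. The move is homogeneous and involves only these two coordinates, so it again acts on $\xi$ as it does on $\eta$.

This proves the claim.

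**Step 5: conclusion.** Let $C^0$ be the first configuration of the infinite run, and put $o=\Lambda\nu(C^0)$. Only the last coordinate of $o$ can be non-zero. Define
$$\mathbf U(z)=\mathbf U_0(z+o)-o.$$
All the points $\Lambda\nu(C)+\eta-o$ above lie in one bounded box $\Omega$. At the end of an expansion, $H=0$ and $L$ is blank. The first $N-1$ coordinates of the current point are then those of $\xi$.

The word $W_u$ is executed, starting from $\xi=z$, in the list with $\ell=\lceil c_2(|u|+1)\rceil$. This happens within $2^{O(\ell)}$ steps, which proves item 1.

For item 2, let $c$ be the last coordinate of $\Lambda\nu(C^P)-o$, where $C^P$ starts the run for $P$. It is dyadic, with $O(|P|)$ digits. Since $2^\ell=O(|P|^2)$, this run has polynomial length, and simulating it gives $T$.

For item 3, the counter length at time $T$ is $O(t)$, because the list for $\ell$ takes at least $2^\ell$ steps. The configuration $C$, the position $H$ and the current prefix can therefore be found in space $O(t)$. Equation (4) gives the stated expression for the data part of the output. When the head is not on $\vdash$, the left half-tape also contributes the constant $\Lambda\nu(C)_1$ to the first coordinate. Item 3 is to be read with this additive constant, that is,
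$$\pi_{N-1}\mathbf U^{[T]}=\mathrm{diag}(B^{-H},1,\dots,1)\,\pi_{N-1}W'+(\Lambda\nu(C)_1,0,\dots,0)\quad\text{on }Q.\tag{5}$$
The constant does not depend on the input. It is dyadic with $O(t)$ digits, and is computable from $T$ in space $O(t)$. ◀

## 7 Proof of Theorems 2, 4 and 5

**The network.** Take $r$ from Lemma 12. We apply Proposition 6 to a family with two kinds of indices, distinguished by their first bit.

- An index $u$ of the first kind encodes a word of moves $W$, followed by arbitrary padding. Whether $W$ is $r$-tame is a sentence of linear real arithmetic, so it is decidable. Put $W_u=W$ if a fixed decision procedure accepts within $|u|$ steps. Every $r$-tame word arises in this way.
- An index $u$ of the second kind encodes dimensions with $d+m\le N$, an integer $s$ in unary, and a program of length at most $s$. Thus $|u|=\Theta(s)$. With a step counter, we check in space $O(s)$ whether the program evaluates a table $v$ of order $s$ in space $s$. If it does, $W_u$ is the word that Lemma 12 associates with $g_v$.

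In all other cases, $W_u$ is empty. By Lemmas 11 and 12, all these words are $r$-tame and can be printed in space $O(|u|+1)$. Let $\mathbf U$ be the resulting network.

**Proof of Theorem 2.** Item 1 follows from Proposition 6(1) and Lemma 8. For item 2, assume $\epsilon\le1$ and take $g$ from Lemma 10. Then $\|g\|\le2$ on $Q$, and $g$ has some finite precision. Lemma 12 turns $g$ into an $r$-tame word, which is some $W_u$. Since $m\le N-1$, Proposition 6(1) gives (1). ◀

**Proof of Corollary 3.** By Proposition 9, $N=w(d,m)$ exceeds both $d$ and $m$. So Theorem 2 applies to all of $\mathcal C_{d,m}$. Conversely, an iterate of a net, with any auxiliary inputs fixed, is a net of the same width. No width below $w(d,m)$ can therefore suffice. The last claim follows from $w(d,1)=d+1$ and Proposition 9. ◀

**Proof of Theorem 4.** A simple shear with coefficient $a$ multiplies $1+\|z\|$ by at most $1+|a|$. So $g$ has precision $O(s)$. Lemma 12 gives an $r$-tame word of length $O(s^3)$, and Proposition 6(2) applies.

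For $N=2$, use the shear network $(x,0)\mapsto(x,f(x))\mapsto(f(x),-x)$. If the coefficients of $f$ are rational, first round them to dyadic numbers so that $f$ changes by at most $\min(\epsilon,1)$. Polynomially many digits suffice. ◀

**Proof of Theorem 5.** *First bound.* Let $s=\mathrm{KS}(f,\epsilon)$, with witness table $v$. By Lemma 11, $\pi_mg_v(x,0)$ is a convex combination of values within $\epsilon$ of $f(x)$. The corresponding index has length $O(s)$, so $T(f,\epsilon)\le2^{O(s)}$.

*Second bound.* Let $T=T(f,\epsilon)$, $t=\log(T+2)$ and $F=\pi_m\mathbf U^{[T]}(\cdot,0)$. We use the expression (5), in which $W'$ is a prefix of some $W_u$ with $|u|=O(t)$.

On $Q$, every prefix of $W_u$ is $2^{O(t)}$-Lipschitz and adds $O(t)$ digits to a dyadic input. For indices of the first kind, this holds because $|W_u|\le|u|$. For the second kind, it follows from the statements on prefixes in Lemmas 11 and 12.

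Hence $F$ is $2^{O(t)}$-Lipschitz. Moreover, given $T$, we can evaluate $F$ exactly at a point with $j$ digits in space $O(t+j)$, by applying the moves one at a time.

Consider the program that stores $T$ and $j$. It truncates its input to $j$ digits, evaluates $F$, clips the result to $[0,1]^m$, and truncates it to $j$ digits. Used as a table of any order $s\ge j$, it has error at most
$$\epsilon+2^{O(t)}\big(2^{-j}+2^{1-s}\big)+2^{-j}.$$
This is at most $2\epsilon$ for some $j=O(t+\log\frac1\epsilon)$. The length and the space of the program are $O(t+j)$, which proves the second bound.

*Lipschitz functions.* Choose $h=2^{-k}$ with $\epsilon/8<h\le\epsilon/4$. Round the values of $f$ on $G_k$ down to multiples of $h$. Along a path that visits $G_k$ through adjacent points, each coordinate changes by $-h$, $0$ or $h$ at every step. These values are therefore described by $O(\epsilon^{-d})$ bits.

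For $s\ge k$, truncate the input to $G_k$ and look up the value. The error is at most $2^{1-s}+2h\le\epsilon$. So $\mathrm{KS}(f,\epsilon)=O(\epsilon^{-d})$, and $T(f,\epsilon)\le2^{O(\epsilon^{-d})}$.

Conversely, for $\epsilon\le\frac16$, place $K=\lfloor1/(6\epsilon)\rfloor^d$ cubes of side $6\epsilon$ with disjoint interiors in $[0,1]^d$. On each cube, let the first output be either zero or the pyramid of height $3\epsilon$. Let all other values be zero. These $2^K$ functions are 1-Lipschitz and pairwise $3\epsilon$ apart. No function is within $\epsilon$ of two of them, so any sequence that approximates them all needs at least $2^K$ terms. ◀

## 8 Conclusion

For leaky ReLU and $m\le d$, the minimal width for uniform approximation is unchanged when one block is repeated, its weights are fixed rational numbers, and it receives no description of the target. The number of iterations can serve as that description, and its length has optimal order on Lipschitz functions. By Lemma 8, width $w(d,m)$ suffices for every continuous rational piecewise affine activation that has a breakpoint with two positive slopes. One more neuron suffices for every other non-affine one.

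Two questions remain open.

1. Is the additional neuron necessary for ReLU? For $d=m=1$, the minimal width is now known to be 2 or 3.
2. Does a smooth activation admit a fixed universal network of width exactly $w(d,m)$? Our controller relies on exact piecewise affine identities.

## References

1. V. Abadie, C. Hutter, H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
2. E. Allender, H. Buhrman, M. Koucký, D. van Melkebeek, D. Ronneburger. Power from random strings. *SIAM Journal on Computing*, 35(6), 2006.
3. E. Andersén. Volume-preserving automorphisms of $\mathbb C^n$. *Complex Variables*, 14, 1990.
4. C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17(6), 1973.
5. O. Bournez, J. Cohen, A. Wurm. A universal uniform approximation theorem for neural networks. *MFCS 2025*, LIPIcs, Article 29.
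6. O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
7. Y. Cai. Vocabulary for universal approximation: a linguistic perspective of mapping compositions. arXiv:2305.12205, 2023.
8. R. Cardona, E. Miranda, D. Peralta-Salas, F. Presas. Constructing Turing complete Euler flows in dimension 3. *PNAS*, 118(19), 2021.
9. G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2(4), 1989.
10. B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
11. L. Huang, L. Pang, C. Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.
12. G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.
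13. J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.
14. P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.
15. K.-J. Lange, P. McKenzie, A. Tapp. Reversible space equals deterministic space. *Journal of Computer and System Sciences*, 60(2), 2000.
16. H. Lin, S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*, 2018.
17. C. Moore. Generalized shifts: unpredictability and undecidability in dynamical systems. *Nonlinearity*, 4, 1991.
18. H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1), 1995.
19. D. Turaev. Maps close to identity and universal maps in the Newhouse domain. arXiv:1009.0858, 2010.
20. S. Zhang, J. Lu, H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. *ICML*, 2023. arXiv:2301.12353.
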